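# Detecting Weak Displacement Shifts in Dimension Five and Higher: Phase Transitions, Bias, and a Correction for the Wasserstein Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hur and Liang showed that, on the real line, the Wasserstein goodness-of-fit test detects a shift of size $\epsilon_n$ along a regular displacement interpolation at the boundary $\epsilon_n\asymp n^{-1/2}$, whatever its direction. We prove that the direction is decisive in every fixed dimension $d\ge5$. We assume that the null $P$ has a positive Lipschitz density on a convex body and that its optimal transport map to the target $Q$ is Lipschitz. The power is governed by an explicit number $\kappa$, a positive multiple of the derivative of the Rényi entropy of order $1-2/d$ along the interpolation. If $\kappa>0$, the boundary is $n^{-1/2}$. If $\kappa<0$, the power tends to *zero* over a polynomial range of shifts and jumps to one at $\epsilon_n=|\kappa|\,n^{-2/d}/W_2^2(P,Q)$. Translations have a third boundary, $n^{-1/4-1/d}$. All three cases occur for every such null. We then show that subtracting the Hájek projection from the statistic removes the bias. The corrected test has boundary $n^{-1/4-1/d}$ for every such $Q$, and its asymptotic power depends on the alternative only through its Wasserstein distance from $P$.

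## 1 Introduction

A natural way to check whether a sample comes from a distribution $P$ is to compute the Wasserstein distance between $P$ and the empirical measure $P_n$, and to reject when it is unusually large. The test has no tuning parameter and is defined in any dimension. Its usefulness depends on how small a departure from $P$ it can see.

Hur and Liang (2023) proposed to model small departures by displacement interpolation, in which every individual moves slightly, by an individual amount. On the real line they found the exact asymptotic power of the Wasserstein test in this model. Their argument uses quantile functions, so it does not apply when several outcomes are recorded for each individual.

This paper treats dimension $d\ge5$, where the answer changes in kind. The sampling error $W_2(P_n,P)$ has order $n^{-1/d}$, and one might expect this to be the smallest detectable shift. The test in fact detects far smaller shifts. However, for some shifts that a simple moment test detects with probability tending to one, it almost never rejects.

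### 1.1 Displacement interpolation in several dimensions

Let $P$ have a density $\rho$ on $\mathbb R^d$, and let $T$ be the optimal map from $P$ to $Q$ for the quadratic cost (Brenier, 1991). Write $T=\mathrm{Id}+v$ with $v=\nabla u$. The displacement interpolation of McCann (1997) is
$$Q_\epsilon=(\mathrm{Id}+\epsilon v)_\#P,\qquad 0\le\epsilon\le1 .$$
With $\Delta=W_2(P,Q)$, we have $\Delta^2=\int|v|^2dP$ and $W_2(P,Q_\epsilon)=\epsilon\Delta$.

### 1.2 Why the direction matters

Suppose $P$ has mean zero, and multiply every point of a null sample by $1-\theta$. Expanding the square shows that the squared distance from the new sample to $P$ is
$$(1-\theta)\,W_2^2(P_n,P)+\theta^2P_n|x|^2-\theta\,(P_n-P)|x|^2. \tag{1}$$
The second term is the signal. The first shows that shrinking also reduces the sampling error, by an amount of order $\theta n^{-2/d}$. For $d\ge5$ and $\theta\ll n^{-2/d}$, this reduction dominates the other two terms. To obtain the power, we must identify its analogue for a general displacement and compare it with the null fluctuations.

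### 1.3 Problem description

For a positive sequence $\epsilon_n\to0$, we consider
$$H_0^{(n)}:\ \text{the }n\text{ observations are i.i.d. from }P\qquad\text{vs.}\qquad H_1^{(n)}:\ \text{they are i.i.d. from }Q_{\epsilon_n}.$$
The tests may use $P$, but not $Q$ or $\epsilon_n$. We derive the asymptotic power of the Wasserstein test and construct a version that treats all directions alike.

### 1.4 Related literature

**Wasserstein tests.** Hallin, Mordant and Segers (2021) study the multivariate test with simulated critical values and prove consistency against fixed alternatives. Chewi, Niles-Weed and Rigollet (2024) discuss the slow convergence of $P_n$ as an obstacle to Wasserstein testing. The closest precedent for our phenomenon concerns a different procedure. Bhattacharya (2020) found direction-dependent thresholds and vanishing power for nearest-neighbor two-sample tests in dimension $d\ge9$.

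**Fluctuations of the transport cost.** The central limit theorem of del Barrio and Loubes (2019) degenerates under the null. Null limit laws for the uniform distribution on the flat torus are due to Feng and Mordant (2026) for $d=2,3,4$ and to Feng (2026) for $d\ge5$. There the Hájek projection vanishes by symmetry, so the effect studied here is absent. We need a null limit that allows a boundary and a non-constant density. Its proof follows Feng's plan: a martingale limit theorem, mass interpolation on the graph of transport cells, and a variance lower bound from the Hoeffding decomposition. We use elliptic estimates in place of his random-walk estimates.

**Structure of the optimal matching.** Goldman and Trevisan (2021) proved convergence of the rescaled mean cost on the cube, and Huesmann, Goldman and Trevisan (2024) treated non-uniform densities. Our Lemma 2 is a local, matrix-valued form of that limit. The comparison with a Poisson equation goes back to Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019). Goldman, Huesmann and Otto (2021) and Goldman, Koch and Trevisan (2026) bound displacements by large-scale regularity theory. To reach the boundary of a convex body, we use a compactness argument in the spirit of Avellaneda and Lin (1987).

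**Notation.** We set $h=n^{-1/d}$ and $\mu F=\int F\,d\mu$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Positive constants $c,C$ do not depend on $n$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-m})$ for every $m$.

## 2 Main Results

The following are multivariate counterparts of the conditions of Hur and Liang, with Lipschitz continuity of the density in place of continuity.

**Assumption 1.** $d\ge5$, and $P$ is supported on a compact convex set $\Omega\subset\mathbb R^d$, on which its density $\rho$ is Lipschitz and bounded away from zero.

**Assumption 2.** $Q\ne P$, and $v=T-\mathrm{Id}$ is Lipschitz on $\Omega$.

**Testing procedure.** Let $S_n=W_2^2(P_n,P)$ and fix $\alpha\in(0,1)$. The *Wasserstein test* rejects when $S_n$ exceeds the $(1-\alpha)$-quantile of its null distribution. Write the null standard deviation of $S_n$ as $\sigma_n=s_n\,n^{-1/2-2/d}$.

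**Asymptotic phase transitions.** For the uniform law on $[0,1]^d$ with $d\ge3$, the limit
$$c_d=\lim_{n\to\infty}n^{2/d}\,\mathbb E S_n\in(0,\infty) \tag{2}$$
exists under the null (Goldman and Trevisan, 2021). Define
$$\kappa=\frac{c_d}{d}\int_\Omega\rho^{1-2/d}\operatorname{div}v\,dx .$$
The density $\rho_\epsilon$ of $Q_\epsilon$ satisfies $\int\rho_\epsilon^{1-2/d}=\int\rho^{1-2/d}\det(I+\epsilon\nabla v)^{2/d}$. Hence
$$\kappa=\frac{c_d}{2}\,\frac{d}{d\epsilon}\Big|_{\epsilon=0}\int\rho_\epsilon^{1-2/d},$$
so $\kappa$ has the sign of the derivative of the Rényi entropy of order $1-2/d$.

**Theorem 1.** *Under Assumptions 1 and 2, $s_n\asymp1$ and the Type I error of the Wasserstein test tends to $\alpha$. For $\epsilon_n\to0$, its power $\pi_n$ behaves as follows.*

*(i) If $n^{1/2}\epsilon_n\to\gamma\in[0,\infty)$, then $\pi_n=\Phi(\gamma\kappa/s_n-z_\alpha)+o(1)$.*

*(ii) If $\kappa>0$ and $n^{1/2}\epsilon_n\to\infty$, then $\pi_n\to1$.*

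*(iii) If $\kappa<0$ and $n^{1/2}\epsilon_n\to\infty$, then*
$$\pi_n\to\begin{cases}0&\text{if }\ \limsup n^{2/d}\epsilon_n<|\kappa|/\Delta^2,\\[2pt] 1&\text{if }\ \liminf n^{2/d}\epsilon_n>|\kappa|/\Delta^2.\end{cases}$$
*The second conclusion also holds when $\kappa=0$.*

*(iv) If $Q$ is a translate of $P$, then $\pi_n=\Phi\big(n^{1/2+2/d}\epsilon_n^2\Delta^2/s_n-z_\alpha\big)+o(1)$.*

**Remark 1.** When $\kappa<0$, a growing signal first drives the power from $\alpha$ down to $0$. In this range the two errors sum to $1+\alpha$ in the limit, which is worse than ignoring the data. Detecting a shift of size $\epsilon$ takes on the order of $\epsilon^{-2}$ observations if $\kappa>0$, and $\epsilon^{-d/2}$ if $\kappa<0$.

**A corrected procedure.** For $y\in\mathbb R^d$, let
$$\psi_n(y)=\mathbb E\,W_2^2\Big(\frac1n\Big(\delta_y+\sum_{j=2}^n\delta_{Z_j}\Big),P\Big),\qquad Z_j\overset{\text{i.i.d.}}\sim P .$$
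Like the critical value, this function depends only on $P$ and $n$. Put
$$\tilde S_n=S_n-n\,P_n\psi_n ,$$
which under the null is $S_n$ minus its Hájek projection, up to a constant. The *corrected test* rejects when $\tilde S_n$ exceeds its null $(1-\alpha)$-quantile. Write its null standard deviation as $\tilde\sigma_n=\tilde s_n\,n^{-1/2-2/d}$.

**Theorem 2.** *Under Assumptions 1 and 2, $\tilde s_n\asymp1$ and the Type I error of the corrected test tends to $\alpha$. For every $\epsilon_n\to0$, its power is*
$$\Phi\Big(\frac{n^{1/2+2/d}\,W_2^2(P,Q_{\epsilon_n})}{\tilde s_n}-z_\alpha\Big)+o(1).$$
*In particular, the power is at least $\alpha-o(1)$, and it tends to one if and only if $n^{1/4+1/d}\epsilon_n\to\infty$.*

**Remark 2.** The corrected test needs on the order of $\epsilon^{-4d/(d+4)}$ observations for each $Q$. This exponent is below $4$ in every dimension, whereas the exponent $d/2$ of Remark 1 is unbounded.

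## 3 Asymptotic Analysis

From now on, $X_1,\dots,X_n$ are i.i.d. from $P$, and $P_n,S_n,\tilde S_n$ are computed from them. Assumption 1 holds throughout this section. The proofs are in Appendix A.

### 3.1 Preliminaries

Let $\mu$ be a finitely supported probability measure on $\Omega$. Choose optimal dual potentials for $(P,\mu)$ such that, on $\Omega$,
$$f(x)=\min_{y\in\operatorname{supp}\mu}\{|x-y|^2-g(y)\},\qquad g(y)=\min_{x\in\Omega}\{|x-y|^2-f(x)\},\qquad Pf=0 .$$
The optimal map from $P$ to $\mu$ is $\tau=\mathrm{Id}-\nabla f/2$. The convex set sent to an atom is called its *cell*.

Call $(x,y)\in\Omega^2$ a *contact pair* if $f(x)+g(y)=|x-y|^2$. Let $D(z)$ be the largest $|x-y|$ over contact pairs with $z\in\{x,y\}$, and let $D_*=\sup_\Omega D$. Unless stated otherwise, $\mu=P_n$.

**Lemma 1 (Potentials and displacements).** *For every $p\ge2$,*
$$\mathbb E\int(|f|^p+|g|^p+D^{2p})\,dP+\mathbb E\int|g|^p\,dP_n\le C_p\,h^{2p}.$$
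*For every $\eta>0$, with overwhelming probability, $D_*\le n^\eta h$ simultaneously for all convex combinations $\mu$ of four given, possibly dependent, copies of $P_n$.*

The next lemma is the source of the formula for $\kappa$.

**Lemma 2 (Isotropy).** *The matrix field $\Sigma_n(x)=h^{-2}\,\mathbb E[(\tau x-x)(\tau x-x)^\top]$ converges weakly in $L^2(P)$ to $\frac{c_d}{d}\rho(x)^{-2/d}I$.*

Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a statistic $F$, let $\partial_iF$ be $F$ minus its value with $X_i$ replaced by $X_i'$. Let $r_{ij}$ be the distance between the sets $\{X_i,X_i'\}$ and $\{X_j,X_j'\}$.

**Lemma 3 (Resampling).** *For every $p\ge2$, $\mathbb E|\partial_iS_n|^p\le C_p(h^2/n)^p$. For $i\neq j$ and $\eta>0$, with overwhelming probability,*
$$|\partial_i\partial_jS_n|\le n^{\eta-2}(h+r_{ij})^{-d}.$$

### 3.2 Asymptotic distributions

**Proposition 1 (Behavior under the null).** *We have $\sigma_n\asymp\tilde\sigma_n\asymp h^2n^{-1/2}$. Both $(S_n-\mathbb ES_n)/\sigma_n$ and $(\tilde S_n-\mathbb E\tilde S_n)/\tilde\sigma_n$ converge in law to $N(0,1)$.*

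The alternatives in Theorems 1 and 2 are in general not contiguous to the null, so we compare the hypotheses by coupling. The points $Y_i=X_i+\epsilon v(X_i)$ are i.i.d. from $Q_\epsilon$. Let $S_n(\epsilon)$ and $\tilde S_n(\epsilon)$ be the statistics computed from them.

**Theorem 3 (Behavior under the alternatives).** *Under Assumptions 1 and 2, there are numbers $\kappa_n\to\kappa$ such that, for every $\epsilon_n\to0$,*
$$\begin{aligned}S_n(\epsilon_n)-S_n&=\epsilon_n^2\Delta^2+\kappa_n\,\epsilon_n\,n^{-2/d}+o_{\mathbb P}(\epsilon_n^2+\sigma_n),\\ \tilde S_n(\epsilon_n)-\tilde S_n&=\epsilon_n^2\Delta^2+o_{\mathbb P}(\epsilon_n^2+\sigma_n).\end{aligned}$$
*If $v$ is constant, then $\kappa_n=0$.*

## 4 Examples

**Example I: changes of scale.** Let $m$ be the mean of $P$, let $V=P|x-m|^2$, and take $T(x)=m+\lambda(x-m)$ with $0<\lambda\ne1$. Then
$$\kappa=(\lambda-1)\,c_d\int\rho^{1-2/d},\qquad\Delta^2=(\lambda-1)^2V.$$
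So cases (ii) and (iii) of Theorem 1 occur for every null satisfying Assumption 1.

For instance, let $P$ be uniform on $[0,1]^d$. Expanding the data about the center by a factor $1+\theta_n$ is detected once $\theta_n\gg n^{-1/2}$. Shrinking by $1-\theta_n$ gives power tending to zero whenever, for some fixed $\delta>0$,
$$n^{-1/2}\ll\theta_n\le(1-\delta)\,\frac{12\,c_d}{d}\,n^{-2/d}.$$

**Example II: shifts that preserve the support.** Let $u$ be smooth and compactly supported in the interior of $\Omega$, with Hessian of operator norm less than one. Then
$$\kappa=-\frac{c_d}{d}\int\nabla(\rho^{1-2/d})\cdot v .$$
The test is thus biased against movement toward higher density. Such a direction exists unless $\rho^{1-2/d}$ is harmonic, so the bias does not require a change of support.

## 5 Discussion

**Comparison with existing methods.** The failure in Theorem 1(iii) is due to the statistic. Since $Q_\epsilon u-Pu=\epsilon\Delta^2+O(\epsilon^2)$, a test based on the sample mean of $u$ is consistent when $n^{1/2}\epsilon_n\to\infty$, although it must know the direction. The corrected test does not reach this rate, and it is slower than the original test when $\kappa>0$. Running both Wasserstein tests at level $\alpha/2$ attains the better of their two boundaries.

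The condition $d\ge5$ cannot be dropped. In any dimension, identity (11) below gives
$$S_n(\epsilon)-S_n=\epsilon^2\Delta^2(1+o_{\mathbb P}(1))+O_{\mathbb P}\big(\epsilon(n^{-1/2}+\mathbb ES_n)\big).$$
For the uniform law on the cube with $d\le4$, we have $\mathbb ES_n=O(n^{-1/2})$. The difference is then positive with probability tending to one when $n^{1/2}\epsilon\to\infty$, so the power cannot collapse.

**Beyond the assumptions.** For scale alternatives, the collapse persists without compact support. The following covers all nondegenerate Gaussian nulls with $d\ge7$.

**Proposition 2.** *Let $d\ge7$, and let $P$ be centered, have a bounded density, and satisfy a Poincaré inequality. Put $m_n=\mathbb ES_n$ and $V=P|x|^2$. Against the data $(1-\theta_n)X_i$ with $0<\theta_n\to0$, the power of the Wasserstein test tends to $0$ if $\theta_n\sqrt{nm_n}\to\infty$ and $\limsup\theta_nV/m_n<1$. It tends to $1$ if $\liminf\theta_nV/m_n>1$.*

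We have not shown that $s_n$ and $\tilde s_n$ converge. For the uncorrected test, we have not determined the boundary when $\kappa=0$ and $v$ is not constant; by Theorem 3 it depends on how fast $\kappa_n\to0$. Discontinuous transport maps and Monte Carlo error in $\psi_n$ are also outside our results.

## References

- Adolfsson, V. and Jerison, D. (1994). $L^p$-integrability of the second order derivatives for the Neumann problem in convex domains. *Indiana Univ. Math. J.* 43.
- Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
- Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40.
- Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48.
- Bojarski, B. and Hajłasz, P. (1993). Pointwise inequalities for Sobolev functions and some applications. *Studia Math.* 106.
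- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* 90.
- Chewi, S., Niles-Weed, J. and Rigollet, P. (2024). *Statistical Optimal Transport.* arXiv:2407.18163.
- del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47.
- Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.
- Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
- Goldman, M., Huesmann, M. and Otto, F. (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* 74.
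- Goldman, M., Koch, L. and Trevisan, D. (2026). Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660.
- Goldman, M. and Trevisan, D. (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.* 2.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.
- Hallin, M., Mordant, G. and Segers, J. (2021). Multivariate goodness-of-fit tests based on Wasserstein distance. *Electron. J. Stat.* 15.
- Han, Q. and Lin, F.-H. (2011). *Elliptic Partial Differential Equations*, 2nd ed. AMS.
- Huesmann, M., Goldman, M. and Trevisan, D. (2024). Asymptotics for random quadratic transportation costs. arXiv:2409.08612.
- Hur, Y. and Liang, T. (2023). Detecting weak distribution shifts via displacement interpolation. arXiv:2305.15609.
- Kitagawa, J., Mérigot, Q. and Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21.
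- McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

## A Proofs

### A.1 Proof of Lemma 1

We bound $D^2$ by a small multiple of the maximal function of $f$, then bound $f$ by a fixed multiple of $D^2$ in $L^p$, and combine the two. Steps 1–4 are deterministic and apply to any finitely supported $\mu$ on $\Omega$.

Write $\|\cdot\|_p$ for the $L^p(P)$ norm and $F_r(z)$ for the Lebesgue average of $F$ over $B(z,r)$. By convexity, $|\Omega\cap B(z,r)|\ge cr^d$ for $z\in\Omega$ and $r\le\operatorname{diam}\Omega$.

**Step 1: elementary bounds.** For a contact pair $(x,y)$,
$$f(x')\le f(x)+|x'-y|^2-|x-y|^2\qquad(x'\in\Omega), \tag{3}$$
and symmetrically for $g$. The functions $f-|\cdot|^2$ and $g-|\cdot|^2$ are concave, and $|\nabla f|,|\nabla g|\le2D$ almost everywhere. Given $y$, choose contact pairs $(x,y)$ and $(y,y')$. Then (3) for the second pair gives $-g(y)\le f(y)+2(x-y)\cdot(y-y')$. Hence
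$$-2D^2\le f+g\le0. \tag{4}$$

Now let $(x,y)$ be a contact pair of length $r$, and let $x'\in\Omega\cap B(x,r)$ and $y'\in\Omega\cap B(y,r/2)$. Concavity gives $f(x)\le2f(\frac{x+x'}2)-f(x')+r^2/2$, and (3) gives $f(y')\le f(x)-3r^2/4$. Adding these and averaging over $x',y'$ yields
$$D(z)^{d+2}\le C\int_{\Omega\cap B(z,2D(z))}|f| . \tag{5}$$

**Step 2: the scale of irregularity.** Fix $\delta\in(0,1/4)$. Call a dyadic cube $K$ of side $\ell_K$ *bad* if $|\mu(K)-P(K)|>\delta|K|$. Define
$$R(z)=\max\Big\{h,\ \sup_{K\text{ bad}}\Big(\frac{\ell_K}{\delta}-\frac{\operatorname{dist}(z,K)}2\Big)\Big\}.$$
Then $R$ is $\frac12$-Lipschitz and $R\le C_\delta$. No cube of side larger than $R(z)$ that meets $B(z,2R(z))$ is bad, so $\mu(B(z,2R(z)))\le CR(z)^d$. If $|z-y|\le R(y)$, then $R(y)/2\le R(z)\le 3R(y)/2$. Fubini's theorem therefore gives, for $F\ge0$,
$$\int F_{R(y)}(y)\,d\mu(y)\le C\int_{\mathbb R^d}F, \tag{6}$$
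with $C$ independent of $\delta$. Taking $F=R^m\mathbf 1_\Omega$ shows that $\mu R^m\le C_{\delta,m}PR^m$.

**Step 3: a bound with a small constant.** Let $Mf(z)=\sup_rr^{-d}\int_{\Omega\cap B(z,r)}|f|$. We claim that for every $A>0$ there is a $\delta$, independent of $\mu$ and $h$, such that
$$D^2\le A^{-1}Mf+R^2\quad\text{on }\Omega. \tag{7}$$

Suppose not. Then there are $\delta_k\to0$, measures $\mu_k$ and points $z_k\to z_\infty$ with $D_k:=D(z_k)>R(z_k)$ and $Mf_k(z_k)\le AD_k^2$. For fixed $\theta,N>0$ and large $k$, no cube of side at least $\theta D_k$ within distance $ND_k$ of $z_k$ is bad. If $D_k\not\to0$, then $\mu_k\to P$ along a subsequence. The Poincaré inequality gives $\|f_k\|_2\le CW_2(\mu_k,P)\to0$, contradicting (5). So $D_k\to0$.

*Blow-up.* Move $z_k$ to the origin. Divide lengths by $D_k$, potentials by $D_k^2$, and masses by $\rho(z_\infty)D_k^d$. Then (5) gives $D(z)^{d+2}\le CA(|z|+2D(z))^d$, so
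$$D(z)\le C_A(1+|z|)^{d/(d+2)}. \tag{8}$$
By (4), (8) and the bound on $Mf_k$, the potentials are locally uniformly bounded and Lipschitz. Along a subsequence, the domains converge to a closed convex set $H$, the potentials converge locally uniformly to functions $f,g$ on $H$, and their gradients converge almost everywhere. Both rescaled measures converge vaguely to Lebesgue measure on $H$.

By (8), no mass arrives from infinity, so $\tau=\mathrm{Id}-\nabla f/2$ preserves Lebesgue measure on $H$. We have $f(x)+g(y)\le|x-y|^2$, with equality at $y=\tau x$. Hence $\mathrm{Id}-\nabla g/2$ inverts $\tau$ almost everywhere and also preserves the measure. Moreover, $\int_{H\cap B(0,r)}|f|\le Ar^d$. A contact pair of length one survives in the limit, so $f$ is not constant, by (3).

*The limits are supersolutions.* The function $\phi=(|x|^2-f)/2$ is convex, and measure preservation gives $|\partial\phi(B)|\ge|B|$ for interior balls $B$. Thus $\det\nabla^2\phi\ge1$ at points of twice differentiability, and so $\operatorname{tr}\nabla^2\phi\ge d$. The singular part of $\nabla^2\phi$ is nonnegative. Therefore $f$ is superharmonic in the interior of $H$.

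If $H\neq\mathbb R^d$, the function $b=\operatorname{dist}(\cdot,\partial H)$ is concave on $H$, so $0\le b(\tau x)\le b(x)-\frac12\nabla b\cdot\nabla f$. Let $\zeta\ge0$ be Lipschitz with compact support in $\mathbb R^d$. Testing superharmonicity with $\zeta\min(1,b/\theta)$ gives
$$0\le\int_H\min(1,b/\theta)\,\nabla f\cdot\nabla\zeta+2\int_{H\cap\{b<\theta\}}\zeta .$$
Letting $\theta\to0$, we obtain $\int_H\nabla f\cdot\nabla\zeta\ge0$. The same holds for $g$.

*A Liouville argument.* Since $\Omega$ contains a ball, $H$ contains a cone with nonempty interior. So $H$ is either $\mathbb R^d$ or a Lipschitz epigraph. Flattening the boundary and reflecting evenly turns $f$ and $g$ into supersolutions of a uniformly elliptic divergence-form equation on $\mathbb R^d$. For such a supersolution $F$, local boundedness and the weak Harnack inequality (Han and Lin, 2011, Chapter 4) state that
$$\sup_{B_r}F_-\le Cr^{-d}\int_{B_{2r}}F_-,\qquad\text{and}\qquad r^{-d}\int_{B_{2r}}F\le C\inf_{B_r}F\quad\text{if }F\ge0 .$$

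The first inequality shows that $\inf f>-\infty$. Since $g\circ\tau\ge-f$, measure preservation and (8) bound the averages of $g_-$ over large balls, so $\inf g>-\infty$ too. The second inequality shows that the averages of $f-\inf f$ and $g-\inf g$ over $H\cap B_r$ tend to zero as $r\to\infty$. Averaging $f+g\circ\tau\ge0$ over $H\cap B_r$ now gives $\inf f+\inf g\ge0$. But $f+g\le0$, so $f\le-\inf g\le\inf f$. Thus $f$ is constant, a contradiction. This proves (7).

**Step 4: linearization.** Let $q=p/(p-1)\in(1,2]$ and let $\xi$ be bounded with $P\xi=0$. Let $w$ be the solution of $-\operatorname{div}(\rho\nabla w)=\rho\xi$ with Neumann boundary condition and $Pw=0$.

On a bounded convex domain, the $L^q$ norm of the Hessian of a Neumann solution is bounded by a constant times that of its Laplacian, for $1<q\le2$ (Adolfsson and Jerison, 1994). Thus $\|\nabla^2w\|_q\le C(\|\xi\|_q+\|\nabla w\|_q)$. Also $\|w\|_q\le C\|\xi\|_q$, because the Neumann semigroup contracts $L^1(P)$ and has a spectral gap on $L^2(P)$. Absorbing the gradient by interpolation gives $\|w\|_{W^{2,q}}\le C\|\xi\|_q$. Extend $w$ to $\mathbb R^d$ with such a bound.

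Let $G$ be the Hardy–Littlewood maximal function of $|\nabla^2w|$, so that $\|G\|_{L^q(\mathbb R^d)}\le C\|\xi\|_q$. For almost all $x,x'$ (Bojarski and Hajłasz, 1993),
$$|w(x')-w(x)-\nabla w(x)\cdot(x'-x)|\le C|x-x'|^2\big(G(x)+G(x')\big).$$
Put $y=\tau x$ and $R=R(y)$. Averaging this inequality over balls gives
$$\begin{aligned}|w_R(y)-w(x)-\nabla w(x)\cdot(y-x)|&\le C(D(x)^2+R^2)\big(G(x)+G_R(y)\big),\\ |w_h(x)-w(x)|&\le Ch^2\big(G(x)+G_h(x)\big),\\ |w_R(y)-w_h(y)|&\le CR^2(R/h)^d\,G_R(y).\end{aligned}$$
For the last line, expand both averages about a common base point and average that point over $B(y,R)$.

Add the three bounds and integrate against $P$. The equation for $w$ gives $\int\nabla w\cdot(\tau x-x)\,dP=-\frac12P(f\xi)$. By Hölder's inequality and (6) applied to $G^q$,
$$\big|\tfrac12P(f\xi)+(\mu-P)w_h\big|\le\big(C\|D^2\|_p+C_\delta h^{-d}\|R^{d+2}\|_p\big)\|\xi\|_q ,$$
where the first constant does not depend on $\delta$.

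Let $k$ be the fundamental solution of $1-\operatorname{div}\nabla$ on $\mathbb R^d$, averaged over balls of radius $h$. Then $|k(x)|\le C(h+|x|)^{2-d}e^{-|x|/2}$ and
$$(\mu-P)w_h=\int(w-\operatorname{div}\nabla w)\;k*(\mu-P)\,dx.$$
Taking the supremum over $\xi$ gives $\|f\|_p\le C\|D^2\|_p+C_\delta\,\mathcal N(\mu)$, where
$$\mathcal N(\mu)=h^{-d}\|R^{d+2}\|_p+\|k*(\mu-P)\|_{L^p(\mathbb R^d)}.$$
By (7) and the maximal inequality, $\|D^2\|_p\le CA^{-1}\|f\|_p+\mathcal N(\mu)$. Choose $A$ large and then fix $\delta$. We conclude that
$$\|f\|_p+\|D^2\|_p\le C\,\mathcal N(\mu). \tag{9}$$

**Step 5: moments.** Take $\mu=P_n$. By Bernstein's inequality, a cube of side $\ell$ is bad with probability at most $2e^{-c(\ell/h)^d}$. For $t\ge1$, the event $R(z)>th$ requires a bad cube of side $\ell>\delta th$ within distance $2\ell/\delta$ of $z$. There are boundedly many candidates of each side, so $\mathbb P(R(z)>th)\le Ce^{-ct^d}$.

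Since $d\ge5$, we have $\int|k|^p\le Ch^{d-(d-2)p}$ for all $p\ge2$. The inequalities of Rosenthal and Young give
$$\mathbb E\int|k*(P_n-P)|^p\le C\Big(\frac1n\int k^2\Big)^{p/2}+Cn^{1-p}\int|k|^p\le Ch^{2p}.$$
Hence $\mathbb E\,\mathcal N(P_n)^p\le Ch^{2p}$. The moment bounds follow from (9), (4) and $g(\tau x)=|\tau x-x|^2-f(x)$.

A cube that is bad for a convex combination of measures is bad for one of them. So $\mathcal N$ of the combination is at most the sum of their values of $\mathcal N$. By (5) and Hölder's inequality, $D_*^{2+d/p}\le C\|f\|_p$. Now (9) and Markov's inequality, with $p$ large, give the last assertion. ∎

### A.2 Proof of Lemma 2

By Lemma 1, $\Sigma_n$ is bounded in $L^2(P)$. Let $\Sigma$ be a subsequential weak limit. We identify it by comparison with local transport problems for anisotropic costs.

Fix a positive definite matrix $A$ and put $q_A(x)=x^\top Ax$. Take $K=x_0+sA^{-1/2}[0,1]^d$ in the interior of $\Omega$. Let $P^K$ be $P$ conditioned on $K$, and let $P_n^K$ be the empirical measure of the $N$ observations in $K$. Let $f^K,g^K,\tau^K$ be the potentials and optimal map from $P^K$ to $P_n^K$ for the cost $q_A(x-y)$. Conditionally on $N$, Lemma 1 applies to them after a linear change of variables.

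Let $0\le\zeta\le1$ be smooth with support in the interior of $K$. With overwhelming probability, $N\ge nP(K)/2$ and $\tau$ maps $\operatorname{supp}\zeta$ into $K$. On this event,
$$\begin{aligned}\int\zeta\,q_A(\tau x-x)\,dP&\ge\int\zeta(x)\big[f^K(x)+g^K(\tau x)\big]dP\\&=P(\zeta f^K)+P_n(\zeta g^K)+o(h^2)\\&=P(K)\big[P^K(\zeta f^K)+P_n^K(\zeta g^K)\big]+o(h^2)\\&=P(K)\int\zeta\,q_A(\tau^Kx-x)\,dP^K+o(h^2).\end{aligned}$$
The errors are measured in expected absolute value. By Lemma 1 and Cauchy–Schwarz, exchanging $\zeta(x)$ with $\zeta(\tau x)$ or $\zeta(\tau^Kx)$ costs $O(h^3)$, and replacing $N/n$ by $P(K)$ costs $O(h^2n^{-1/2})$. For $A=I$, the same argument with $(f,g)$ and $\tau^K$ gives the reverse inequality.

Let $\zeta\uparrow\mathbf 1_{\operatorname{int}K}$, using the fourth-moment bounds on both displacements. With $e_n=h^{-2}\,\mathbb E\int q_A(\tau^Kx-x)\,dP^K$, we obtain
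$$\int\operatorname{tr}(A\Sigma)\,dP^K\ge\liminf e_n,\qquad\text{and}\qquad\int\operatorname{tr}\Sigma\,dP^K\le\limsup e_n\ \text{ if }A=I.$$

Map $K$ affinely onto the unit cube. The image of $P^K$ has density $1+O(s)$ with Lipschitz constant $O(s)$. The triangular map formed by its successive conditional distribution functions sends it to the uniform law. This map is a bijection of the cube with derivative $I+O(s)$, so it changes distances by a factor $1+O(s)$. By (2), both $\liminf e_n$ and $\limsup e_n$ are therefore of the form
$$(1+O(s))\,c_d\,s^2P(K)^{-2/d}=(1+O(s))\,c_d\,\rho(x_0)^{-2/d}(\det A)^{1/d}.$$
Let $s\to0$ at a Lebesgue point $x_0$ of $\Sigma$. Then
$$\operatorname{tr}(A\Sigma(x_0))\ge c_d\,\rho(x_0)^{-2/d}(\det A)^{1/d}$$
for all $A$, with equality at $A=I$. Differentiating in $A$ at $I$ gives $\Sigma(x_0)=\frac{c_d}d\rho(x_0)^{-2/d}I$. ∎

### A.3 Proof of Lemma 3

The pair $(f,g)$ is feasible in the dual problem for the resampled data, so $\partial_iS_n\le n^{-1}(g(X_i)-g(X_i'))$. The law of $\partial_iS_n$ is symmetric, and Lemma 1 gives the first assertion.

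For the second, we will choose large integers $p,J$ and then a small $\eta'>0$. Put $\ell=n^{\eta'}h$. The symbol $\Lambda$ denotes a quantity bounded by $Cn^{C\eta'}$, with $C$ independent of $\eta'$.

If $r_{ij}\le40J\ell$, the first assertion and Markov's inequality give, with overwhelming probability, $|\partial_i\partial_jS_n|\le n^{-1}\le\Lambda n^{-2}(h+r_{ij})^{-d}$. So assume $r_{ij}>40J\ell$.

**The graph of cells.** For $s,t\in(0,1)$, let $\mu_{st}$ give masses $s/n$, $(1-s)/n$, $t/n$, $(1-t)/n$ to $X_i,X_i',X_j,X_j'$. It gives mass $1/n$ to the other observations, which we call *full* atoms. By Lemma 1 we may assume $D_*\le\ell$ for all $s,t$.

For atoms $a,b$ whose cells share a facet $F_{ab}$, let $\omega_{ab}=(2|a-b|)^{-1}\int_{F_{ab}}\rho$. This defines a connected weighted graph, with Laplacian and energy
$$(\mathcal L\varphi)_a=\sum_b\omega_{ab}(\varphi_a-\varphi_b),\qquad\mathcal E(\varphi)=\sum_{\{a,b\}}\omega_{ab}(\varphi_a-\varphi_b)^2 .$$
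When all cell masses are positive, they are $C^1$ functions of the dual weights $g(a)$, with derivative $\mathcal L$ (Kitagawa, Mérigot and Thibert, 2019). The derivative of the cost with respect to the masses is $g$. Hence
$$\frac{d^2}{ds\,dt}W_2^2(\mu_{st},P)=\frac{U(X_i)-U(X_i')}{n^2},\qquad\text{where }\ \mathcal LU=\mathbf 1_{X_j}-\mathbf 1_{X_j'} .$$
Normalize $U$ so that $U\circ\tau$ has median zero under $P$. Since $\partial_i\partial_jS_n$ is the integral of this derivative over $(0,1)^2$, it suffices to bound $U$ at $X_i$ and $X_i'$.

**A Sobolev inequality.** Edges have length at most $2\ell$, and cells are convex with diameter at most $2\ell$. Thus $\sum_b\omega_{ab}|a-b|^2\le C\ell^d\le\Lambda/n$. In this proof, write $\|\varphi\|_m^m=n^{-1}\sum_{a\text{ full}}|\varphi_a|^m$ and $2^*=2d/(d-2)$. If $\varphi\circ\tau$ vanishes on half of the mass of $P$, then
$$\|\varphi\|_{2^*}^2\le\Lambda\,\mathcal E(\varphi). \tag{10}$$
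To prove this, we may assume $0\le\varphi\le\max_{\rm full}\varphi$, since absolute values and truncation decrease the energy. Then $\sum_a\varphi_a^{2^*}\le5\sum_{\rm full}\varphi_a^{2^*}$. Put $m=2(d-1)/(d-2)$. The Sobolev inequality for functions of bounded variation, applied to $\varphi^m\circ\tau$, and Cauchy–Schwarz give
$$\|\varphi\|_{2^*}^m\le C\sum_{\{a,b\}}\omega_{ab}|a-b|\,|\varphi_a^m-\varphi_b^m|\le\Lambda\,\mathcal E(\varphi)^{1/2}\|\varphi\|_{2^*}^{m-1},$$
which is (10).

For $\varphi=\min(U_+,\lambda)$ we have $\mathcal E(\varphi)\le\sum_a\varphi_a(\mathcal LU)_a\le\lambda$. By (10), at most $n(\Lambda/\lambda)^{d/(d-2)}$ full atoms have $U\ge\lambda$. The same holds for $-U$. Integrating in $\lambda$ gives $\|U\|_1\le\Lambda$.

**A pointwise bound.** Fix $y\in\{X_i,X_i'\}$. Let $r=\min(r_{ij},r_0)$, where the constant $r_0$ is such that balls of radius $2r_0$ have $P$-mass at most $1/2$. Define
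$$N_m(\varrho)=\Big(\frac1{nr^d}\sum_{a\text{ full},\ |a-y|<\varrho}|U_a|^m\Big)^{1/m}.$$
The function $\varphi=|U|^p$ satisfies $\mathcal L\varphi\le0$ away from $X_j,X_j'$. By the maximum principle, its value at $X_i$ or $X_i'$ is at most its maximum over full atoms within distance $4\ell$.

Let $r/2\le\varrho<\varrho'\le r$ with $\varrho'-\varrho=r/(2J)\ge20\ell$. Take a cutoff $\zeta$ that equals $1$ on $B(y,\varrho)$, vanishes outside $B(y,\frac{\varrho+\varrho'}2)$, and is $4J/r$-Lipschitz. Then
$$\mathcal E(\zeta\varphi)=\sum_a\zeta_a^2\varphi_a(\mathcal L\varphi)_a+\sum_{\{a,b\}}\omega_{ab}\varphi_a\varphi_b(\zeta_a-\zeta_b)^2\le\Lambda\,r^{d-2}N_{2p}(\varrho')^{2p}.$$
So (10) gives $N_{2^*p}(\varrho)\le\Lambda N_{2p}(\varrho')$. By Hölder's inequality, for some $\theta=\theta(p,d)\in(0,1)$,
$$N_{2p}(\varrho)\le\big(\Lambda N_{2p}(\varrho')\big)^\theta N_1(r)^{1-\theta}.$$
Iterate this $J$ times. Using the crude bound $N_{2p}(r)\le CnN_1(r)$ and $N_1(r)\le\Lambda r^{-d}$, we get
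$$|U(y)|\le(Cn)^{1/(2p)}N_{2p}(r/2)\le\Lambda\,n^{1/(2p)+\theta^J}r^{-d}.$$
Choosing $p$, then $J$, then $\eta'$ completes the proof. ∎

### A.4 Proof of Proposition 1

**Variance.** The Efron–Stein inequality and Lemma 3 give $\sigma_n^2\le Ch^4/n$. Let $G(x,y)$ be the expected cost when the first two observations are fixed at $x,y$. Write its Hoeffding decomposition as $G=\mathbb ES_n+G_1(x)+G_1(y)+G_2(x,y)$. Orthogonality gives
$$n\|G_1\|_2^2\le\sigma_n^2,\qquad\binom n2\|G_2\|_2^2\le\tilde\sigma_n^2\le\sigma_n^2 .$$

We bound $\|G_2\|_2$ from below by showing that $G$ has a kink on the diagonal. Fix the other observations and write $S(x,y)$ for the cost. When $y=x$, the double atom has a cell $E$ of mass $2/n$. For a vector $e$, split $E$ at a median $m$ of $z\mapsto e\cdot z$. Sending the upper half to $x+e$, or the lower half to $x-e$, gives
$$S(x,x+e)+S(x,x-e)\le2S(x,x)+\frac{2|e|^2}n-2\int_E|e\cdot z-m|\,dP(z).$$
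The integral is at least $\frac n4\iint_{E^2}|e\cdot(z-z')|\,dP\,dP$. Since $\rho$ is bounded, $\iint_{E^2}|z-z'|\,dP\,dP\ge ch/n^2$.

Let $a(r)$ be the average of $G(x,x+e)-|e|^2/n$ over $|e|\le r$. We have shown that $a(r)\le a(0)-c_0rh/n$. The function $e\mapsto S(x,x+e)-|e|^2/n$ is a minimum of affine functions, so $a$ is concave. Hence $a(r)-a(2r)\ge c_0rh/n$. For $r=c_0h/6$, the average of $G(x,\cdot)$ over $B(x,r)$ therefore exceeds its average over $B(x,2r)$ by at least $ch^2/n$.

Integrate this over $x$ in a fixed interior ball. The terms $\mathbb ES_n$ and $G_1(x)$ cancel. The term $G_1(y)$ cancels outside a shell of width $O(r)$, so it contributes $O(r^{1/2}\|G_1\|_2)=o(h^2/n)$. The term $G_2$ contributes at most $Cr^{-d/2}\|G_2\|_2$. Thus $\|G_2\|_2\ge ch^2n^{-3/2}$, and $\tilde\sigma_n^2\ge ch^4/n$.

**Normality.** Let $F$ be $S_n$ or $\tilde S_n$. Both bounds of Lemma 3 hold for $F$: the first by Jensen's inequality, and the second because $\partial_i\partial_jF=\partial_i\partial_jS_n$. Put
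$$\xi_i=\mathbb E[\partial_iF\mid X_1,\dots,X_i],\qquad V_i=\mathbb E[\xi_i^2\mid X_1,\dots,X_{i-1}].$$
Then $F-\mathbb EF=\sum_i\xi_i$ and $\sum_i\mathbb E\xi_i^4\le Ch^8/n^3=o(\sigma_n^4)$.

With overwhelming probability, $|\xi_i|\le n^\eta h^2/n$. Also $\mathbb E[(h+r_{ij})^{-d}\mid X_j,X_j']\le C\log n$. All resampling differences are bounded, so the exceptional events are negligible. Factoring the difference of squares in $\partial_jV_i$ and applying Lemma 3 gives, for $j<i$,
$$\big(\mathbb E|\partial_jV_i|^2\big)^{1/2}\le Cn^{2\eta-3}h^2\log n .$$
By Efron–Stein, the standard deviation of $\sum_iV_i$ is at most $Cn^{2\eta-3/2}h^2\log n$. For small $\eta$ this is $o(h^4/n)$, because $d\ge5$. Hence $\sum_iV_i/\operatorname{Var}F\to1$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) completes the proof. ∎

### A.5 Proof of Theorem 3

Let $L>0$ be a Lipschitz constant of $v$, and put
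$$\mathsf B(x,y)=u(x)-u(y)-v(y)\cdot(x-y),\qquad\text{so that }\ |\mathsf B(x,y)|\le\tfrac L2|x-y|^2 .$$
Expanding $|y+\epsilon v(y)-x|^2$ gives the exact identity
$$S_n(\epsilon)=\epsilon^2P_n|v|^2+2\epsilon(P_n-P)u+\mathcal C(\epsilon),\qquad\mathcal C(\epsilon)=\min_\pi\int\big(|x-y|^2+2\epsilon\mathsf B(x,y)\big)d\pi, \tag{11}$$
where $\pi$ ranges over couplings of $P$ and $P_n$. Define
$$\beta=2\int\mathsf B(x,\tau x)\,dP,\qquad\kappa_n=h^{-2}\,\mathbb E\beta .$$
If $v$ is constant, then $\mathsf B=0$ and $\kappa_n=0$.

**Step 1: the remainder.** We claim that, for $0\le\epsilon\le1/(4L)$,
$$0\le S_n+\epsilon\beta-\mathcal C(\epsilon)\le C\epsilon^2\,nD_*^{d+2}. \tag{12}$$
The left inequality follows by using $\tau$ as a competitor. For the right one, put $\Gamma(x,y)=|x-y|^2-f(x)-g(y)\ge0$. Then
$$\mathcal C(\epsilon)-S_n-\epsilon\beta=\min_\pi\int\big[\Gamma(x,y)+2\epsilon\big(\mathsf B(x,y)-\mathsf B(x,\tau x)\big)\big]d\pi .$$
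Let $y'=\tau x$ and $t=|y-y'|$. Since $\mathsf B(x,y)-\mathsf B(x,y')=\mathsf B(y',y)+(v(y')-v(y))\cdot(x-y')$, the second term of the integrand is at most $\epsilon L(t^2+2tD_*)$ in absolute value.

Suppose $t\ge8D_*$. Since $g\le-f$ and $f$ is $2D_*$-Lipschitz, $\Gamma\ge|x-y|^2-2D_*|x-y|\ge t^2/2$. The integrand is then nonnegative.

Suppose $t<8D_*$. On the cell of $y'$, the function $\Gamma(\cdot,y)$ is affine and nonnegative, with slope $2t$. So $\Gamma(x,y)\ge2t\,b(x)$, where $b(x)$ is the distance from $x$ to the boundary of that cell. The integrand can be negative only if $b(x)\le5\epsilon LD_*$, and it is then at least $-80\epsilon LD_*^2$. Each of the $n$ cells is convex with diameter at most $2D_*$, so these points $x$ have total mass at most $Cn\epsilon D_*^d$. This proves (12).

By Lemma 1, $\mathbb E[nD_*^{d+2}]\le Cn^\eta h^2$ for every $\eta>0$.

**Step 2: concentration of $\beta$.** For $0\le s\le1/(4L)$, the cost defining $\mathcal C(s)$ is comparable to $|x-y|^2$, and its local Lipschitz constant in $y$ is at most $3|x-y|$. Keeping an optimal coupling fixed while moving the observations gives $\sum_i|\nabla_{X_i}\mathcal C(s)|^2\le CS_n/n$ almost everywhere. The Poincaré inequality for $P^{\otimes n}$ then yields $\operatorname{Var}\mathcal C(s)\le Ch^2/n$.

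Comparing $\beta$ with $(\mathcal C(s)-\mathcal C(0))/s$ by means of (12),
$$\mathbb E|\beta-\mathbb E\beta|\le C\big(s^{-1}hn^{-1/2}+s\,n^\eta h^2\big).$$
With $s=n^{-1/4}h^{-1/2}$ and $\eta$ small, this is $O(h^{3/2}n^{\eta-1/4})=o(\sigma_n^{1/2})$. Also $(P_n-P)u=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\sigma_n^{1/2})$, because $d\ge5$. Since $2\epsilon\sigma_n^{1/2}\le\epsilon^2+\sigma_n$, equations (11) and (12) give the first expansion.

**Step 3: the limit of $\kappa_n$.** We have
$$|2\mathsf B(x,y)-(y-x)^\top\nabla v(x)(y-x)|\le\chi(x,|x-y|)\,|x-y|^2,$$
where $\chi\le2L$ and $\chi(x,r)\downarrow0$ as $r\downarrow0$ at every point where $v$ is differentiable. By Cauchy–Schwarz, Lemma 1 and dominated convergence,
$$\Big|\kappa_n-\int\operatorname{tr}(\nabla v\,\Sigma_n)\,dP\Big|\le C\Big(\mathbb E\int\chi(x,D_*)^2dP\Big)^{1/2}\to0 .$$
Lemma 2 now gives $\kappa_n\to\kappa$.

**Step 4: the correction.** Let $\Psi=n\psi_n$. This function is locally Lipschitz. By the envelope theorem, for almost every $y$,
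$$\nabla\Psi(y)=2n\,\mathbb E\int_{E(y)}(y-x)\,dP(x), \tag{13}$$
where $E(y)$ is the cell of $y$ in the sample $(y,X_2,\dots,X_n)$. By exchangeability,
$$P(\nabla\Psi\cdot v)=2\,\mathbb E\int v(\tau x)\cdot(\tau x-x)\,dP=\mathbb E\beta+2\,\mathbb E(P_n-P)u=h^2\kappa_n. \tag{14}$$

Next we show that $\nabla\Psi$ is small near $\Omega$. Let $\tau_y$ and $S_y$ be the map and cost for the sample containing $y$. Suppose $x\in E(y)$ and $r=|x-y|\ge4\operatorname{dist}(y,\Omega)$. Monotonicity gives $(x'-x)\cdot(\tau_yx'-y)\ge0$. For $x'$ within $r/4$ of $(x+y)/2$, this implies $(x'-x)\cdot(\tau_yx'-x')\ge3r^2/16$, and so $|\tau_yx'-x'|\ge r/4$. These points have mass at least $cr^d$, whence $r^{d+2}\le CS_y$. By (13), $|\nabla\Psi|=o(1)$ uniformly within distance $\epsilon_n\sup|v|$ of $\Omega$.

It follows that $n^{-1}\sum_i(\Psi(Y_i)-\Psi(X_i))$ has standard deviation $o(\epsilon_nn^{-1/2})$. Its mean is $\int_0^{\epsilon_n}\!\int\nabla\Psi\cdot j_t\,dy\,dt$, where $j_t$ vanishes outside $(\mathrm{Id}+tv)(\Omega)$ and
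$$j_t(x+tv(x))=\frac{v(x)\rho(x)}{\det(I+t\nabla v(x))}.$$
The sets $\Omega$ and $(\mathrm{Id}+tv)(\Omega)$ have symmetric difference of volume $O(t)$, and $|j_t-j_0|\le Ct$ on their intersection. So $\int|j_t-j_0|\le Ct$. By (14), the mean equals $\epsilon_nh^2\kappa_n+o(\epsilon_n^2)$. Subtracting from the first expansion gives the second. ∎

### A.6 Proofs of Theorems 1 and 2

Proposition 1 gives the assertions on $s_n$, $\tilde s_n$ and the Type I errors. It also shows that the critical value of the Wasserstein test is $\mathbb ES_n+\sigma_n(z_\alpha+o(1))$. By Theorem 3, under $H_1^{(n)}$ this test rejects exactly when
$$\frac{S_n-\mathbb ES_n}{\sigma_n}+\frac{n^{1/2}\epsilon_n}{s_n}\Big(\kappa_n+n^{2/d}\epsilon_n\Delta^2\big(1+o_{\mathbb P}(1)\big)\Big)>z_\alpha+o_{\mathbb P}(1). \tag{15}$$
The first term is asymptotically standard normal.

In case (i), $n^{2/d}\epsilon_n\to0$, so the second term is $\gamma\kappa/s_n+o_{\mathbb P}(1)$. In cases (ii) and (iii), the prefactor diverges. With probability tending to one, the bracket is bounded away from zero: it is negative in the first part of (iii) and positive otherwise.

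In case (iv), $\kappa_n=0$, so the second term is $(1+o_{\mathbb P}(1))\epsilon_n^2\Delta^2/\sigma_n$. The formula follows by passing to subsequences along which $\epsilon_n^2/\sigma_n$ converges in $[0,\infty]$. The same argument, with the second expansion of Theorem 3, proves Theorem 2. ∎

### A.7 Proof of Proposition 2

Since $\sum_i|\nabla_{X_i}S_n|^2\le4S_n/n$, the Poincaré inequality gives $\operatorname{Var}S_n\le Cm_n/n$. So the critical value is $m_n+O(\sqrt{m_n/n})$. By (1), the statistic under the alternative minus the critical value equals
$$\theta_n(\theta_nV-m_n)+o_{\mathbb P}(\theta_n^2)+O_{\mathbb P}\big(\theta_nn^{-1/2}+\sqrt{m_n/n}\big).$$
Balls of radius $ch$ around the observations cover at most half of the mass of $P$, so $m_n\ge ch^2\gg n^{-1/2}$. The last term is therefore $o_{\mathbb P}(\theta_nm_n)$ whenever $\theta_n\sqrt{nm_n}\to\infty$. For $d\ge7$ we have $nm_n^3\to\infty$, so this condition holds automatically when $\theta_n\ge cm_n$. In both cases of the proposition, the sign of $\theta_nV-m_n$ thus decides the test with probability tending to one. ∎
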